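# The Łojasiewicz Exponent of Deep Networks and Its Cost in Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Dinh and Ho (2020) proved that Group Lasso followed by Adaptive Group Lasso selects the correct features of any analytic network. Their rates and their tuning rule depend on the exponent $\nu$ of a Łojasiewicz inequality, whose value they leave unspecified.

In this work, we ask how large this exponent is and whether feature selection has to pay for it. For feed-forward tanh networks of any depth, we compute it exactly away from configurations with a constant node. With $k\ge1$ spare nodes in each of $L$ hidden layers, it equals $2k^L+4(1+k+\dots+k^{L-1})$. For general analytic networks, we find the sharp range of polynomial tuning rates, which shrinks to nothing as $\nu$ grows. Feed-forward tanh networks nevertheless avoid this cost: at every depth and width, their selection threshold is the one known for linear models.

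## 1 Introduction

A neural network fitted to data is usually larger than the network needed to describe the signal. The minimizers of its risk then form a singular set, near which the risk may grow much more slowly than quadratically. Classical analyses of Lasso-type estimators (Knight and Fu, 2000; Zou, 2006) do not apply.

Dinh and Ho (2020) addressed this with Łojasiewicz's inequality, which bounds the excess risk below by a power $\nu$ of the distance to the minimizers. They showed that Group Lasso drives the weights of irrelevant features to zero at a rate of about $n^{-1/(4\nu-4)}$. An adaptive second step is then selection consistent if its regularizing constant decays more slowly than $n^{-\gamma/(4\nu-4)}$, where $\gamma$ is the power used in the adaptive weights. Later work relies on the same kind of unspecified exponent (Ho and Dinh, 2021; Li et al., 2026).

This leaves the strength of the guarantee unclear. If $\nu$ is large, the rates say little, and one cannot tell whether the estimator or the proof is at fault.

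In this work, we prove three results.

- The exponent of a deep tanh network, away from constant nodes, is given by an exact recursion over the layers. It is linear in depth with one spare node per layer and exponential with two (Theorem 3.3).
- Over all analytic networks, the dependence on $\nu$ is unavoidable, and we determine it sharply (Theorem 3.8).
- For feed-forward tanh networks, $\nu$ plays no role in selection. With a first step tuned at $n^{-1/2}$, a vanishing second constant $\zeta_n$ gives consistency if and only if $\zeta_n n^{(1+\gamma)/2}\to\infty$ (Theorem 3.9).

## 2 Feature selection with analytic and tanh networks

An *analytic network* is a function $f_\alpha(x)$, real analytic in $(\alpha,x)$, in which the input $x\in\mathbb R^{d_0}$ and the first-layer parameters $(P,p)$ appear only through $Px+p$. The parameter $\alpha$ ranges over $\mathcal W=[-A,A]^{n_\alpha}$. The network is fixed as $n\to\infty$.

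**Assumption 2.1.** The pairs $(X_i,Y_i)$ are i.i.d., and $X_i$ has a positive continuous density on a bounded open set $\mathcal X$. Moreover $Y_i=f^*(X_i)+\epsilon_i$, where $f^*=f_{\alpha^*}$ is nonconstant, $\alpha^*\in\mathcal W$, and $\epsilon_i\sim\mathcal N(0,\sigma_e^2)$ is independent of $X_i$, with $\sigma_e>0$.

Write $x=(s,z)$ and $P=(u,v)$, where $s$ collects the *significant* features, on which $f^*$ depends, and $z$ the *null* features. In statements about selection, we assume there is at least one null feature. Put $\Delta_\alpha=f_\alpha-f^*$. The excess risk is $\|\Delta_\alpha\|_2^2$, with the norm taken in $L^2(P_X)$. Let
$$\mathcal H^*=\{\alpha\in\mathcal W:\Delta_\alpha=0\},\qquad \mathcal K=\{\alpha\in\mathcal H^*:v_\alpha=0\}.$$

We use three facts from Lemmas 3.1 and 3.2 of Dinh and Ho (2020). The columns of $u$ are bounded away from zero on $\mathcal H^*$. Setting $v$ to zero maps $\mathcal H^*$ into $\mathcal K$. For some $c>0$ and $\nu\ge2$,
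$$\|\Delta_\alpha\|_2^2\ge c\,d(\alpha,\mathcal H^*)^\nu\qquad(\alpha\in\mathcal W).\tag{2.1}$$

Let $R_n$ be the empirical squared loss. Both estimators are global minimizers over $\mathcal W$ of
$$R_n(\alpha)+\sum_j\omega_j\|P^{[:,j]}\|.\tag{2.2}$$
The Group Lasso (GL) estimator $\hat\alpha_n$ uses $\omega_j=\lambda_n$. The two-step estimator $\tilde\alpha_n$ (GL+AGL) uses $\omega_j=\zeta_n\|\hat P_n^{[:,j]}\|^{-\gamma}$ with $\gamma>0$; an infinite weight forces its column to vanish. An estimator is *selection consistent* if, with probability tending to one, its nonzero columns are exactly the significant ones.

A *feed-forward tanh network* has hidden widths $d_1,\dots,d_L$ and activation $\sigma=\tanh$. The preactivations of layer 1 are the entries of $Px+p$. Each preactivation of layer $l+1$ is a bias plus a linear combination of the values $\sigma(g_i)$ in layer $l$. The output is the single preactivation of layer $L+1$.

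Such a network is *irreducible* if its hidden preactivations are nonconstant, no two in a layer agree up to sign, and every hidden node has a nonzero outgoing weight.

**Assumption 2.2** (for the tanh results). The fitted network, or *student*, is a feed-forward tanh network. The function $f^*$ is computed by an irreducible *teacher* with hidden widths $m_l\le d_l$ $(1\le l\le L)$ and parameters in $(-A,A)$. We take $\alpha^*$ to be the teacher padded with zeros, and call $k_l=d_l-m_l$ the number of *spare nodes* in layer $l$.

**Remark.** A representation of $f^*$ with the fewest nodes is irreducible. The condition on the teacher therefore only asks that $A$ be large enough. No genericity is assumed.

**Definition 2.3 (Local exponent).** A parameter is *live* if none of its hidden preactivations is constant. The *local exponent* at $\alpha_0\in\mathcal H^*$ is the infimum of the $\nu$ for which (2.1) holds near $\alpha_0$.

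**Definition 2.4 (Penalty exponent).** A number $\eta\ge2$ is a *penalty exponent* if there is a constant $C$ such that, for every $\alpha\in\mathcal W$, some $\beta\in\mathcal K$ satisfies
$$\|u_\beta^{[:,j]}\|\le\|u_\alpha^{[:,j]}\|+C\|\Delta_\alpha\|_2^{2/\eta}\quad\text{for all }j.\tag{2.3}$$

Every $\nu$ in (2.1) is a penalty exponent: take the point of $\mathcal H^*$ nearest to $\alpha$ and set its $v$ to zero.

## 3 The exponent and its effect on GroupLasso+AdaptiveGroupLasso

The analysis has two parts. We first compute the local and penalty exponents of tanh networks by expanding the student along analytic arcs. We then show that the penalty exponent controls the estimators.

An *arc* is an analytic map $t\mapsto\alpha(t)$ with $\alpha(t)\in\mathcal W$ for small $t\ge0$. The *order* of an analytic function of $(t,x)$ is the lowest power of $t$ whose Taylor coefficient is not the zero function. Its $L^2$ and Sobolev norms are comparable to that power of $t$. We write $O(t^e)$ for order at least $e$.

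The curve selection lemma says that a point in the closure of a subanalytic set is reached by an analytic curve lying in the set for $t>0$ (see Bierstone and Milman, 1988). Applied to $\{(\alpha,y):\Psi(\alpha)<y\Phi(\alpha),\ 0<y<1\}$, it gives the following.

> **(CS)** Let $\Phi,\Psi\ge0$ be continuous and subanalytic on $\mathcal W$. If no bound $\Phi\le C\Psi$ holds near $\alpha_0$, then there is an arc from $\alpha_0$ along which $\Phi>0$ for $t>0$ and $\Psi=o(\Phi)$.

Both $\|\Delta_\alpha\|_2$ and $d(\alpha,\mathcal H^*)$ are subanalytic.

### 3.1 Characterizing networks near a risk minimizer

Place finitely many feed-forward tanh networks side by side. Let $\mathbb F_l$ be the field generated over $\mathbb R$ by the coordinates of $x$ and the functions $e^{2g}$, for all preactivations $g$ in layers $1,\dots,l$. Let $G_l$ contain one representative, up to sign, of each nonconstant preactivation in layer $l$.

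**Lemma 3.1.** The functions $1$ and $\sigma^{(q)}(g)$, for $g\in G_l$ and $q\ge0$, are linearly independent over $\mathbb F_{l-1}$.

The proof uses Ax's theorem and is in the Appendix.

Now fix an arc with $\alpha(0)\in\mathcal H^*$. From here on, a layer consists of its student and teacher nodes together. Layer 0 consists of the inputs, counted as student nodes. Sign flips of student nodes preserve $\mathcal W$ and $f_\alpha$, so we may assume that at $t=0$ no two nonconstant preactivations in a layer are opposite.

A *cluster* is a maximal set of nodes in a layer with the same nonconstant preactivation at $t=0$. It contains at most one teacher node. Put $\delta_i=g_i(t)-g_i(0)$, which is zero for teacher nodes.

A *row over layer $l$* is a vector $c=(c_0,(c_i))$ of real analytic functions of $t$, where $i$ runs over that layer. It computes
$$\langle c\rangle=c_0+\sum_i c_i\,\sigma(g_i(t)),$$
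with $x_i$ in place of $\sigma(g_i)$ when $l=0$. A *student row* vanishes on teacher nodes. The bias and incoming weights of a node $i$ form a row $w_i$ with $\langle w_i\rangle=g_i$.

**Lemma 3.2.** Suppose Assumption 2.2 holds and $\Delta_{\alpha(t)}=O(t^\kappa)$ with $\kappa\ge1$.

(i) If a row over a hidden layer satisfies $\langle c\rangle=O(t^e)$, then $\sum_{i\in\mathcal C}c_i\delta_i^q=O(t^e)$ for every cluster $\mathcal C$ of that layer and every $q\ge0$. If $\alpha(0)$ is live, then also $c_0=O(t^e)$.

(ii) For each teacher node $j$ there are analytic functions $\pi_i(t)$, indexed by the students in its cluster, such that
$$\sum_i\pi_i=1+O(t^\kappa),\qquad \langle\bar w_j\rangle=g_j+O(t^\kappa),\quad\text{where }\bar w_j=\sum_i\pi_iw_i.$$
In particular, the cluster of $j$ contains a student.

*Proof.* (i) Form the fields $\mathbb F_l$ from $\alpha(0)$ and the teacher. Expand
$$\sigma(g_i(t))=\sum_{q\ge0}\sigma^{(q)}(g_i(0))\,\delta_i^q/q!.$$
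By induction on $l$, the Taylor coefficients of $\delta_i$ in layer $l$ lie in $\mathbb F_{l-1}$. Nodes with constant $g_i(0)$ thus contribute only to $\mathbb F_{l-1}[[t]]$. Apply Lemma 3.1 to the coefficient of each power of $t$ below $e$.

(ii) We use downward induction, starting with $\pi=1$ at the output. Given a hidden teacher node $j$, choose a teacher node $j'$ that receives a weight $w\ne0$ from it. Apply (i) to $c=\bar w_{j'}-w_{j'}$ with $q=0,1$. Summing over the students in the cluster of $j$, we get
$$\sum_i c_i=w+O(t^\kappa),\qquad\sum_i c_i\delta_i=O(t^\kappa).$$
Take $\pi_i=c_i/w$. ∎

By (ii), each cluster in layer $l$ has at most $k_l+1$ students, and so at most $k_l+2$ nodes.

### 3.2 The value of the exponent

**Theorem 3.3 (Łojasiewicz exponent of a deep tanh network).** Under Assumptions 2.1 and 2.2, define
$$\mu_0=1,\qquad\mu_l=1+k_l\mu_{l-1},\qquad\mu=\max\big(\{1\}\cup\{\mu_l+\mu_{l-1}:k_l\ge1\}\big).$$
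Inequality (2.1) holds with $\nu=2\mu$ near every live point of $\mathcal H^*$, and some live point has local exponent exactly $2\mu$.

*Proof of the upper bound.* By (CS), it suffices to consider an arc from a live point with $\Delta=O(t^\kappa)$ and show that $d(\alpha(t),\mathcal H^*)=O(t^\rho)$, where $\rho=\kappa/\mu$.

We partition each layer into *classes*, recursively. The inputs are singleton classes. A row over layer $l$ is *negligible* if its constant term and its sum over each class are $O(t^\rho)$. Two nodes $i,j$ of layer $l+1$ are in the same class if $w_i-w_j$ is negligible. By induction, nodes in one class have $g_i-g_j=O(t^\rho)$, so classes refine clusters.

It is enough to show that the two outputs are in the same class. To see this, require the constant term and class sums of $w_i-w_j$ to vanish exactly whenever $i$ and $j$ share a class. These equations define an affine subspace $V$ containing $\alpha(0)$. On $V$, nodes in a class have identical preactivations, so $V\cap\mathcal W\subset\mathcal H^*$. The equations hold at $\alpha(t)$ up to $O(t^\rho)$. The distance to a nonempty polyhedron is at most a constant times the violation of its constraints (Hoffman, 1952), so $d(\alpha(t),V\cap\mathcal W)=O(t^\rho)$.

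We prove two claims by induction on $l=0,\dots,L$.

- $(\mathrm A_l)$ A student row $c$ over layer $l$ with $\langle c\rangle=O(t^{\mu_l\rho})$ is negligible.
- $(\mathrm B_l)$ For each teacher node $j$ of layer $l+1$, the row $\bar w_j-w_j$ is negligible.

Claim $(\mathrm B_L)$ is what we need. Both claims hold for $l=0$, since $1,x_1,\dots,x_{d_0}$ are linearly independent.

Assume them for $l-1$, and put $h=\mu_{l-1}\rho\le\kappa$. If two nodes of layer $l$ satisfy $g_i-g_j=O(t^h)$, then they share a class. Indeed, by $(\mathrm B_{l-1})$ and Lemma 3.2(ii) we may replace a teacher row $w_j$ by $\bar w_j$, and then $(\mathrm A_{l-1})$ applies.

Let $c$ be a row over layer $l$ with $\langle c\rangle=O(t^e)$, supported on $N$ nodes of a cluster $\mathcal C$, and let $\mathcal B\subset\mathcal C$ be a class. We claim that
$$\sum_{i\in\mathcal B}c_i=O\big(t^{\,e-(N-1)h}\big).\tag{3.1}$$
Interpolate the indicator of $\mathcal B$ at the distinct values among these $N$ series $\delta_i$, working over $\mathbb F_{l-1}((t))$. This is well defined, because equal values belong to the same class.

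A divided difference on $q+1$ points has order at least $-qh$, by induction on $q$. For $q\ge1$, it vanishes if all pairwise differences are $O(t^h)$, since the indicator is then constant. Otherwise, by symmetry of divided differences, we may use in the recursion a denominator of order less than $h$.

Newton's formula now gives an interpolating polynomial $I$ whose coefficients have order at least $-(N-1)h$. Applying Lemma 3.2(i) to $\sum_i c_iI(\delta_i)$ proves (3.1). The same lemma gives $c_0=O(t^e)$.

For $(\mathrm A_l)$, take $e=\mu_l\rho$ and $N\le k_l+1$. The exponent in (3.1) is at least $(\mu_l-k_l\mu_{l-1})\rho=\rho$.

For $(\mathrm B_l)$ with $k_l\ge1$, take $e=\kappa\ge(\mu_l+\mu_{l-1})\rho$ and $N\le k_l+2$. The exponent is again at least $\rho$.

If $k_l=0$, each cluster consists of one student $i$ and one teacher $j$, with $\bar w_j=(1+O(t^\kappa))w_i$. By $(\mathrm B_{l-1})$ the cluster is a single class. Then $(\mathrm B_l)$ follows from Lemma 3.2(i) with $q=0$.

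*Proof of the lower bound.* Choose one teacher preactivation $g_l^*$ in each hidden layer. Let $\alpha_0$ consist of the teacher together with $k_l$ copies of the chosen node in layer $l$, each copy having zero outgoing weights. This point is live and interior. Its local exponent is at least 2, because $f_\alpha$ is Lipschitz in $\alpha$.

Fix $l_1$ with $k_{l_1}\ge1$. Let $l_0$ be the smallest index with $k_{l_0},\dots,k_{l_1}\ge1$, so that $\mu_{l_0-1}=1$. Put $\psi_{l_0-1}=t$. For $l_0\le l<l_1$, give copy $i$ the preactivation $g_l^*+i\psi_{l-1}$, with $i=0$ denoting the original node, and put
$$\psi_l=t\sum_{i=0}^{k_l}(-1)^i\binom{k_l}{i}\sigma(g_l^*+i\psi_{l-1}).$$
The sum is a finite difference of order $k_l$, so $\psi_l=O(t^{\mu_l})$. The row computing $\psi_l$ has size comparable to $t$.

In layer $l_1$, write $k=k_{l_1}$ and use the preactivations $g_{l_1}^*+\xi_i\psi_{l_1-1}$, where $(\xi_0,\dots,\xi_k)=(t,1,\dots,k)$. In every node of the next layer, replace $\sigma(g_{l_1}^*)$ by
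$$\sum_{i=0}^k\ell_i\,\sigma(g_{l_1}^*+\xi_i\psi_{l_1-1}),\qquad \ell_i=\prod_{j\ne i}\frac{\xi_j}{\xi_j-\xi_i}.$$
Here $\ell_0=1+O(t)$ and $|\ell_i|\asymp t$ for $i\ge1$, so we have defined an arc from $\alpha_0$. The remainder formula for Lagrange interpolation gives
$$\|\Delta_{\alpha(t)}\|_2=O\big(t^{1+(k+1)\mu_{l_1-1}}\big)=O\big(t^{\mu_{l_1}+\mu_{l_1-1}}\big).$$

It remains to show that $d(\alpha(t),\mathcal H^*)\ge ct$. Suppose instead that points $\beta\in\mathcal H^*$ lie within $o(t)$ of $\alpha(t)$ along a sequence $t\to0$. By continuity, the preactivations at $\beta$ are nonconstant and no two in a layer are opposite.

The student nodes of layer $l_0-1$ compute distinct functions, since this is the input layer or has no spare nodes. In each of the layers $l_0,\dots,l_1$, the student rows are separated by at least a multiple of $t$. Lemma 3.1 therefore shows inductively that their preactivations at $\beta$ are distinct.

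Choose a teacher node $j'$ that receives a nonzero weight from $g^*_{l_1}$. By Lemma 3.2(ii) for the constant arc $\beta$, some student has preactivation $\pm g_{j'}$. By continuity, this student is $j'$ or one of its copies, and the sign is positive. It has nonzero weights on all $k+1\ge2$ of the modified nodes. At least one of those nodes shares its preactivation with no other student or teacher node. This contradicts Lemma 3.1. ∎

**Remarks.** Every global exponent in (2.1) satisfies $\nu\ge2\mu$. One spare node per layer gives $2\mu=4L+2$, and two give $2\mu=6\cdot2^L-4$. Dinh and Ho simulate networks with three hidden layers of 20 nodes. For a tanh student of that size and a teacher with 10 nodes per layer, $\nu\ge2444$, so their rate bound is no better than $n^{-1/9772}$.

### 3.3 Convergence of Group Lasso

The flat directions constructed above use spare nodes. The next theorem shows that no flat direction can bring the penalty appreciably below that of the teacher. It holds on all of $\mathcal W$, including points with constant nodes.

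**Theorem 3.4.** Under Assumptions 2.1 and 2.2, there is a constant $C$ such that
$$\|P_\alpha^{[:,j]}\|\ge\|P_{\alpha^*}^{[:,j]}\|-C\|\Delta_\alpha\|_2\qquad\text{for all }\alpha\in\mathcal W\text{ and all }j.$$
Consequently $\alpha^*\in\mathcal K$, and (2.3) holds with $\eta=2$ and $\beta=\alpha^*$.

*Proof.* Put $D=\|P_{\alpha^*}^{[:,j]}\|^2-\|P_\alpha^{[:,j]}\|^2$. If the bound fails, compactness and (CS) give an arc along which $D>0$ for $t>0$ and $\|\Delta\|_2=o(D)$. Thus $\Delta=O(t^\kappa)$ with $\kappa=1+\operatorname{ord}D$.

At $t=0$, each first-layer teacher node has a student in its cluster. Since $D(0)\ge0$, each teacher node with a nonzero weight on feature $j$ has exactly one such student. By Lemma 3.2(ii), that student's weights equal the teacher's up to $O(t^\kappa)$. These students alone contribute $\|P_{\alpha^*}^{[:,j]}\|^2+O(t^\kappa)$ to the squared column norm. Hence $0<D\le Ct^\kappa$, a contradiction.

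Applying the bound to $\alpha^*$ with $v$ set to zero shows that $v_{\alpha^*}=0$. ∎

**Remark.** The strictly layered structure is essential. With a skip connection, two hidden tanh layers can force the penalty exponent to be arbitrarily large (Appendix A.5).

We also need a generalization bound that scales with the excess risk. Let $H$ be the $L^2$ Sobolev space of some integer order greater than $d_0/2$ on a ball containing $\mathcal X$. Put $N_n(h)=n^{-1/2}\sum_i\epsilon_ih(X_i)$.

**Lemma 3.5 (Generalization bound).** For any analytic network, $\|\Delta_\alpha\|_H\le C\|\Delta_\alpha\|_2$ on $\mathcal W$, and $N_n$ has norm $O_P(1)$ in the dual of $H$. Uniformly in $\alpha$,
$$R_n(\alpha)-R_n(\alpha^*)=(1+o_P(1))\|\Delta_\alpha\|_2^2-2n^{-1/2}N_n(\Delta_\alpha),$$
$$\|\nabla R_n(\alpha)\|\le C\|\Delta_\alpha\|_2+O_P(n^{-1/2}).$$

The proof is in the Appendix. Below, $\bar\omega$ denotes the largest weight on a significant feature.

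**Theorem 3.6 (Convergence of Group Lasso).** Let $\eta$ be a penalty exponent. With probability tending to one, every minimizer of (2.2), for any choice of weights, satisfies
$$\|\Delta_\alpha\|_2^2+\sum_{j\text{ null}}\omega_j\|P^{[:,j]}\|\le O_P(1/n)+C\bar\omega^{\eta/(\eta-1)}.$$
In particular, if $\lambda_n\asymp n^{-b}$ with $0<b\le1/2$, then $\|\hat v_n\|=O_P(\lambda_n^{1/(\eta-1)})$.

*Proof.* Compare the minimizer with the point $\beta$ in (2.3). By Lemma 3.5,
$$\tfrac12\|\Delta_\alpha\|_2^2+\sum_{j\text{ null}}\omega_j\|P^{[:,j]}\|\le O_P(n^{-1/2})\|\Delta_\alpha\|_2+C\bar\omega\|\Delta_\alpha\|_2^{2/\eta}.$$
Apply Young's inequality to both terms on the right. For GL, divide by $\lambda_n$ and use $1/(n\lambda_n)=O(\lambda_n)$. ∎

### 3.4 Feature selection consistency of GroupLasso+AdaptiveGroupLasso

Our converse results use the fact that a weakly penalized null feature can be selected through noise alone (proof in the Appendix).

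**Lemma 3.7.** Suppose $\alpha^*\in\mathcal K$ is interior to $\mathcal W$ and (2.3) holds with $\beta=\alpha^*$. For every $B>0$ there are events $E_n$, with $\liminf_n\mathbb P(E_n)>0$, on which the following holds. Whenever
$$\bar\omega\le Bn^{-(\eta-1)/\eta}\qquad\text{and}\qquad\min_{j\text{ null}}\omega_j\le Bn^{-1/2},$$
every minimizer of (2.2) has a null column of norm greater than $n^{-1/2}$.

**Theorem 3.8 (Sharp tuning for analytic networks).** Let Assumption 2.1 hold, let $\lambda_n\asymp n^{-b}$ with $0<b\le1/2$, and let $\zeta_n\to0$.

(i) If $\eta$ is a penalty exponent and
$$\frac{\zeta_n\lambda_n^{-\gamma/(\eta-1)}}{n^{-1/2}+\zeta_n^{\eta/(2\eta-2)}}\to\infty,\tag{3.2}$$
then GL+AGL is selection consistent. In particular, under (2.1), the choice $\zeta_n=n^{-a}$ is consistent whenever
$$0<a<a^*(\nu):=\min\Big\{\frac12+\frac{b\gamma}{\nu-1},\ \frac{2b\gamma}{\nu-2}\Big\}.$$
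The second entry is read as $+\infty$ when $\nu=2$.

(ii) For every even $\nu\ge4$, there are an analytic network with two inputs and a data distribution satisfying Assumption 2.1 and (2.1) for which GL+AGL is inconsistent whenever $\zeta_n=n^{-a}$ with $a>a^*(\nu)$.

*Proof.* (i) By Theorem 3.6, $\hat\alpha_n$ approaches $\mathcal H^*$, so its significant columns stay away from zero. The second step therefore has $\bar\omega=O_P(\zeta_n)$, and
$$\|\Delta_{\tilde\alpha_n}\|_2=O_P\big(n^{-1/2}+\zeta_n^{\eta/(2\eta-2)}\big).$$
Its significant columns also stay away from zero.

Suppose a null column $j$ of $\tilde\alpha_n$ is nonzero. Shrinking it is feasible, so optimality gives $\omega_j\le\|\nabla R_n(\tilde\alpha_n)\|$. By Lemma 3.5, the right side is $O_P$ of the denominator in (3.2). By Theorem 3.6, $1/\omega_j$ is $O_P$ of the reciprocal of the numerator. The probability of this event therefore tends to zero.

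The example for (ii) is constructed in Appendix A.4. ∎

Since $a^*(\nu)\to0$, no fixed choice of $a$, $b$ and $\gamma$ in these ranges works for all analytic networks. Combined with Theorem 3.3, this might suggest that the admissible range shrinks exponentially with depth. For feed-forward tanh networks it does not shrink at all.

**Theorem 3.9 (Sharp tuning for deep tanh networks).** Let Assumptions 2.1 and 2.2 hold, with any depth and widths. Let $\lambda_n\asymp n^{-1/2}$ and $\zeta_n\to0$. Then
$$\|\hat v_n\|=O_P(n^{-1/2}),\qquad\|\Delta_{\tilde\alpha_n}\|_2^2=O_P(n^{-1}+\zeta_n^2),$$
and GL+AGL is selection consistent if and only if $\zeta_nn^{(1+\gamma)/2}\to\infty$.

*Proof.* Theorem 3.4 gives $\eta=2$. The rates and sufficiency follow from Theorems 3.6 and 3.8(i).

Conversely, suppose $\zeta_n\le Bn^{-(1+\gamma)/2}$ along a subsequence, and enlarge $B$ so that $\lambda_n\le Bn^{-1/2}$. On the event $E_n$ of Lemma 3.7, some null column of $\hat\alpha_n$ has norm greater than $n^{-1/2}$. Its adaptive weight is at most $\zeta_nn^{\gamma/2}\le Bn^{-1/2}$. With probability tending to one, the second step also has $\bar\omega\le C\zeta_n\le Bn^{-1/2}$. A second application of Lemma 3.7, on the same event, gives $\tilde v_n\ne0$. This has probability bounded away from zero along the subsequence. ∎

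**Remark.** With Dinh and Ho's choice $b=1/4$, their theorem allows $a<\gamma/(4\nu-4)$. Theorem 3.8 gives the sharp general range, which is $a<\gamma/(2\nu-4)$ for large $\nu$. For feed-forward tanh networks, it allows every $a<1/2+\gamma/4$.

## 4 Conclusions and Discussions

The Łojasiewicz exponent measures how far parameters can move at a small cost in risk. The guarantees for selection depend only on how far the penalty can fall at that cost. The two quantities agree in the worst case, but for feed-forward tanh networks the first can grow exponentially with depth while the second stays at its linear-model value.

### 4.1 Comparison to related works

Exact identifiability of tanh networks is due to Sussmann (1992) for one hidden layer, Fefferman (1994) for generic deep networks, and Vlačić and Bölcskei (2021) in general. Fukumizu (1996) proved that irreducible shallow networks have nonsingular Fisher information. Grohs and Trödler (2026) obtained the corresponding full-rank result for deep tanh networks. These results cover the case $k_1=\dots=k_L=0$ of Theorem 3.3. Josz and Ouyang (2026) compute related Kurdyka–Łojasiewicz exponents for linear networks. We know of no earlier formula for overparameterized deep tanh networks.

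Expanding a cluster in moments and separating its members by polynomial interpolation are ideas from finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). Cluster expansions for shallow tanh networks also appear in Bioli et al. (2026). The step that handles depth is Lemma 3.2(ii), which passes from one layer to the previous one with no loss of order.

Risk bounds of order $1/n$ in singular analytic models are familiar from Watanabe (2009), and Lemma 3.5 is a convenient form of that phenomenon. The threshold in Theorem 3.9 is the lower tuning condition of Zou (2006), written for an averaged loss. Lemma 3.7 parallels the linear-model behavior described by Knight and Fu (2000) and Zou (2006).

### 4.2 Future works

We have not determined the local exponent at points with a constant node, where Lemma 3.2(i) gives no information about that node. For the whole cube, Theorem 3.3 is therefore a lower bound. The selection theorems do not have this restriction.

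Our constants are not explicit and may deteriorate with depth. The results concern global minimizers of a fixed network. The exact tuning threshold for standard residual networks also remains open.

## Appendix

### A.1 Proof of Lemma 3.1

We use Theorem 3 of Ax (1971), applied to the fraction field of the real analytic functions on $\mathbb R^{d_0}$. It states that if $y_1,\dots,y_N$ are $\mathbb Q$-linearly independent modulo constants, then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})\ge N+\operatorname{rank}(\partial y_i/\partial x_j).$$

Add $x_1,\dots,x_{d_0}$ to the first-layer preactivations, which only strengthens the claim. We argue by induction on $l$. For each $j\le l$, choose a $\mathbb Z$-basis of the free abelian group generated by the functions $2(g-g(0))$ with $g$ in layer $j$. In this proof, $g(0)$ is the value at $x=0$.

The union of these bases is $\mathbb Q$-independent modulo constants. Indeed, consider a relation whose highest layer is $j$. If $j\ge2$, its layer-$j$ part is a real combination of $1$ and the $\sigma(g)$ with $g\in G_{j-1}$, and it lies in $\mathbb F_{j-2}$. By induction it is constant. If $j=1$, this is immediate. That part vanishes at $x=0$, so it is zero, contradicting the choice of basis.

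The basis functions lie in the field generated by $x$ and their exponentials, and their Jacobian has rank $d_0$. By Ax's theorem, the coordinates and all these exponentials are algebraically independent. In particular, the exponentials $Z=(Z_1,\dots,Z_r)$ of the layer-$l$ basis are algebraically independent over $\mathbb F_{l-1}$.

For $g\in G_l$, write $e^{2g}=\beta_gZ^{n_g}$ with $\beta_g>0$ and $n_g\in\mathbb Z^r\setminus\{0\}$. Choose $\xi\in\mathbb Z^r$ orthogonal to none of the nonzero vectors $n_g$ and $n_g\pm n_{g'}$. Replacing $g$ by $-g$ where needed, assume $N_g=\xi\cdot n_g>0$. The pairs $(\beta_g,N_g)$ are then distinct.

Suppose $c_0+\sum c_{g,q}\sigma^{(q)}(g)=0$ with coefficients in $\mathbb F_{l-1}$. This is a rational identity in $Z$, and we may substitute $Z_i=T^{\xi_i}$. Then $\sigma^{(q)}(g)$ becomes
$$-\mathbf 1_{\{q=0\}}+2\sum_{j\ge1}(-1)^{j-1}(2j)^q\beta_g^jT^{jN_g}.$$
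If some $c_{g,q}\ne0$, let $N_0$ be the least $N_g$ for which this happens. For a prime $j>\max_gN_g$, only terms with $N_g=N_0$ contribute to $T^{jN_0}$. Hence
$$\sum_{g:N_g=N_0}\sum_qc_{g,q}(2j)^q\beta_g^j=0\qquad\text{for all large primes }j.$$
These real sequences have distinct growth rates. They are therefore linearly independent over $\mathbb R$, and so over every extension field. This contradiction shows that all $c_{g,q}$ vanish, and then $c_0=0$. ∎

### A.2 Proof of Lemma 3.5

Both $\|\Delta_\alpha\|_H^2$ and $\|\Delta_\alpha\|_2^2$ are analytic in $\alpha$. They have the same order along every arc, since a nonzero analytic function has positive norm in both spaces. Compactness and (CS) give $\|\Delta_\alpha\|_H\le C\|\Delta_\alpha\|_2$.

Point evaluations are uniformly bounded on $H$, and $\|h^2\|_H\le C\|h\|_H^2$. Let $\mathbb E_n$ denote the empirical mean. In the Hilbert space dual to $H$, both $N_n$ and $\sqrt n(\mathbb E_n-\mathbb E)$ are normalized sums of centered i.i.d. vectors with finite second moment. Their norms are therefore $O_P(1)$. It follows that, uniformly in $\alpha$,
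$$|(\mathbb E_n-\mathbb E)\Delta_\alpha^2|\le O_P(n^{-1/2})\|\Delta_\alpha\|_2^2.$$
The two claims now follow from the identities
$$R_n(\alpha)-R_n(\alpha^*)=\mathbb E_n\Delta_\alpha^2-2n^{-1/2}N_n(\Delta_\alpha),$$
$$\nabla R_n(\alpha)=2\mathbb E_n[\Delta_\alpha\nabla f_\alpha]-2n^{-1/2}N_n(\nabla f_\alpha).\qquad∎$$

### A.3 Proof of Lemma 3.7

Since $f^*$ is nonconstant, $G=\partial f/\partial p^{[i]}$ at $\alpha^*$ is nonzero for some $i$. It is an analytic function of $s$, and $\partial f/\partial v^{[i,j]}=G(s)z_j$.

The functions $G(s)(z_j-\mathbb E[z_j\mid s])$ are bounded, and they are linearly independent because $X$ has a density. Their span thus contains a function $\chi$ with $\mathbb E[\chi\mid s]=0$ and $\mathbb E[\chi Gz_j]=1$ for all $j$.

For $M\ge1$, let $E_n$ be the event that the factor $1+o_P(1)$ in Lemma 3.5 lies in $[1/2,2]$ and
$$|N_n(h)-M\,\mathbb E[\chi h]|\le C_0\|h\|_H\qquad\text{for all }h\in H.$$
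Let $\mathbb P'$ be the law under which each $\epsilon_i$ is shifted by $Mn^{-1/2}\chi(X_i)$. The shift adds $M\mathbb E_n[\chi h]$ to $N_n(h)$. As in A.2, some $C_0$ independent of $M$ gives $\mathbb P'(E_n)\ge1/2$ for large $n$. The likelihood ratio has second moment at most $\exp(M^2\|\chi\|_\infty^2/\sigma_e^2)$, so Cauchy–Schwarz gives $\liminf_n\mathbb P(E_n)>0$.

Work on $E_n$, and let $J$ be (2.2) minus its value at $\alpha^*$. The constants below do not depend on $M$. If all null columns of $\alpha$ have norm at most $n^{-1/2}$, then $\Delta_\alpha$ is within $Cn^{-1/2}$ of a function of $s$. Hence $|\mathbb E[\chi\Delta_\alpha]|\le Cn^{-1/2}$, and
$$J(\alpha)\ge\tfrac12\|\Delta_\alpha\|_2^2-Cn^{-1/2}\|\Delta_\alpha\|_2-C\bar\omega\|\Delta_\alpha\|_2^{2/\eta}-\frac{CM}n\ge-\frac{C'M}n.$$

Now choose a null feature $j$ with $\omega_j\le Bn^{-1/2}$, and modify $\alpha^*$ by setting $v^{[i,j]}=cMn^{-1/2}$. At this point,
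$$nJ\le Cc^2M^2-2cM^2+CcM+o(1).$$
Taking $c$ small and then $M$ large makes the right side less than $-C'M$. This proves the lemma. ∎

### A.4 Proof of Theorem 3.8(ii)

**The model.** Write $\nu=2K$ with $K\ge2$. Let $(s,z)$ be uniform on $\{0<s<1,\ 0<z<e^s\}$. Put $F(s)=s^4+s$, and let $U$ be the space of polynomials in $s$ of degree at most $K+5$.

The conditional means of $zF'$ and $s^5z^K$ given $s$ are nonzero multiples of $e^sF'$ and $s^5e^{Ks}$. These are linearly independent modulo $U$. Since polynomials are dense, the two moments $\mathbb E[\varphi zF']$ and $\mathbb E[\varphi s^5z^K]$ can be prescribed freely for polynomials $\varphi(s)\perp U$.

Start with the first moment zero and the second nonzero, and then perturb the first slightly. We obtain a polynomial $\varphi\perp U$ and a number $c\ne0$ such that
$$b_1:=\|\varphi+cs^5z^K\|_2^2<b_0:=\operatorname{dist}(\varphi,U+\mathbb RzF')^2,$$
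$$b_2:=\operatorname{dist}(\varphi,\mathbb RzF')^2<\|\varphi\|_2^2.$$
Note that $\deg\varphi>K+5$, so all these numbers are positive.

Let $(h_1,h_2)=Px+p$ and $A=2$. With a hidden parameter $\tau$, define
$$f_\alpha=Q\big[F((1+\tau)h_1)+\tau^K\varphi(h_1)+Bh_1^5h_2^K\big]+q,\qquad f^*=F(s).$$
Here $B$ is a fixed constant with the sign of $c$ and large absolute value.

**The exponent.** If $f_\alpha=F(s)$, then $Q\ne0$. Also $h_1$ is nonconstant, because $F'$ is not a multiple of a power of an affine function. Comparing degrees gives $\tau=0$ and then $h_2=0$. Comparing coefficients gives $h_1=s$, $Q=1$ and $q=0$. Thus $\mathcal H^*$ is a single interior point $\alpha^*$.

Near it, let $\theta$ collect $Q-1$, $q$ and the coefficients of $(1+\tau)h_1-s$. Write $|h_2|$ for the norm of the coefficients of $h_2$. Then
$$\Delta_\alpha=\Lambda(\theta)+\tau^K\varphi+Bs^5h_2^K+o(|\theta|+|\tau|^K+|h_2|^K),$$
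where $\Lambda$ is a linear isomorphism onto $\operatorname{span}\{1,F,F',sF',zF'\}$. The three leading terms occupy disjoint ranges of degrees. Hence $\|\Delta_\alpha\|_2\asymp|\theta|+|\tau|^K+|h_2|^K$, and (2.1) holds with $\nu=2K$.

**The rescaled objective.** Suppose the weight on $s$ is $t^{2K-1}(1+o_P(1))$, where $t\to0$ and $t^K\sqrt n\to\infty$. Let $\omega'$ be the weight on $z$. By Theorem 3.6, with probability tending to one every minimizer satisfies $|\theta|\le Ct^K$ and $|\tau|+|h_2|\le Ct$.

On any such region $\|u\|=1-\tau+O(t^2)$. With $J$ as in A.3, we have uniformly
$$\frac J{t^{2K}}=\frac{\|\Lambda(\theta)+\tau^K\varphi+Bs^5h_2^K\|_2^2}{t^{2K}}-\frac\tau t+\frac{\omega'\|v\|}{t^{2K}}+o_P(1).\tag{A.1}$$
For $r>0$, let $m(r)=\min_y(ry^{2K}-y)$, attained at $y_r>0$. The function $m$ is strictly increasing.

**The first step.** Take $t=\lambda_n^{1/(2K-1)}$ and $\omega'=\lambda_n$. If $\|v\|\le\varepsilon t$, then $\Lambda(\theta)+Bs^5h_2^K$ is within $O(\varepsilon t^K)$ of $U+\mathbb RzF'$. So (A.1) is at least $m(b_0)-O(\varepsilon)-o_P(1)$.

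The choice $\theta=0$, $\tau=y_{b_1}t$, $h_2=(c/B)^{1/K}\tau z$ gives the value $m(b_1)+(c/B)^{1/K}y_{b_1}+o_P(1)$. This is smaller if we take $|B|$ large and then $\varepsilon$ small. Therefore, with probability tending to one,
$$\|\hat v_n\|\ge\varepsilon\lambda_n^{1/(\nu-1)}.$$

**The second step.** Since $\|\hat u_n\|\to1$ in probability, the weight on $s$ is $\zeta_n(1+o_P(1))$. The last bound and $a>a^*(\nu)$ give
$$\omega'=o_P\big(n^{-1/2}+\zeta_n^{\nu/(2\nu-2)}\big).$$

If $a\ge(\nu-1)/\nu$, then $\omega'=o_P(n^{-1/2})$. Lemma 3.7 with $\eta=\nu$ shows that $\tilde v_n\ne0$ with probability bounded away from zero.

Otherwise take $t=\zeta_n^{1/(2K-1)}$, so that $t^K\sqrt n\to\infty$ and $\omega'=o_P(t^K)$. When $v=0$, the function $\Lambda(\theta)+Bs^5h_2^K$ lies in $U$, and (A.1) is at least $m(\|\varphi\|_2^2)-o_P(1)$.

Now choose $h_2=0$ and $\tau=y_{b_2}t$, and let $-\Lambda(\theta)$ be the projection of $\tau^K\varphi$ onto $\mathbb RzF'$. Then $\|v\|=O(t^K)$, and (A.1) equals $m(b_2)+o_P(1)$, which is smaller. Thus $\tilde v_n\ne0$ with probability tending to one. ∎

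### A.5 A skip connection makes the penalty exponent unbounded

Let $y=\sigma(Px+p)\in\mathbb R^2$ and $A=2$, and consider
$$f_\alpha=a\cdot y+\sum_{i=1}^Mc_i\sigma(w_i\cdot y+b_i)+q,\qquad f^*=\sigma(x_1),\qquad M=\binom{D+2}2.$$
Apply Lemma 3.1 to layer 2 and then to layer 1. It shows that every point of $\mathcal H^*$ has a first-layer preactivation $\pm x_1$, so $\|P^{[:,1]}\|\ge1$ there.

Take $y_1=\sigma((1-t^7)x_1)$ and $y_2=\sigma(t^4x_1)$, so that $\|P^{[:,1]}\|\le1-t^7/2$ for small $t$. Write $\sigma(t^7x_1)=\sigma(t^3\operatorname{artanh}y_2)=t^3T$, where $T$ is analytic in $(t,y_2)$. Put $\xi=(ty_1,y_2)$, which is $O(t)$. The addition formula gives
$$\sigma(x_1)-y_1=t\,\frac{T\,(t^2-\xi_1^2)}{1+t^2\xi_1T},$$
which is $t$ times an analytic function of $(t,\xi)$.

Choose $b\in(0,1)$ with $\sigma^{(j)}(b)\ne0$ for all $j\le D$. The degree-$D$ Taylor polynomials of $\xi\mapsto\sigma(b+w\cdot\xi)$, for $w\in[-1,1]^2$, span all polynomials of degree at most $D$. Use a basis of $M$ such functions as the second layer, and set $a=(1,0)$. Output weights $c_i=O(t)$ then match the degree-$D$ Taylor polynomial in $\xi$ of the displayed correction.

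This gives $\|\Delta_\alpha\|_2=O(t^D)$, so every penalty exponent satisfies $\eta\ge2D/7$. ∎
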